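# Polynomial-Time Gambling Confidence Sequences Within a Constant Factor of the Universal Portfolio

Claude

*Autonomous unpublished manuscript*

## Abstract

A confidence sequence (CS) covers an unknown parameter at all times simultaneously with prescribed probability. For the mean of a bounded vector process, Ryu and Wornell obtained a convex CS from the universal portfolio (UP), at a cost of order $t^{K-1}$ in round $t$ and dimension $K$. This paper constructs a convex CS that is valid under the same assumption and can be evaluated in randomized time polynomial in both $K$ and $t$. It is at most twice as wide as the UP CS, in every direction and on every sample. A second construction is computed deterministically by concave maximization and has the same guarantee with factor 27. Neither factor depends on the dimension, the sample size or the confidence level. On nondegenerate data, both sequences become narrower than the UP CS by an unbounded factor and attain the optimal iterated-logarithm constant. The main tool is a two-sided Laplace approximation with dimension-free constants.

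## 1 Introduction

Confidence sequences let an analyst inspect data continuously and stop at will. For bounded scalar observations, some of the tightest come from gambling: a candidate mean is discarded once a bettor has made enough money against it (Waudby-Smith & Ramdas, 2024; Orabona & Jun, 2024; Ryu & Bhatt, 2022).

Ryu & Wornell (2024) carried this approach over to vectors, using the Dirichlet$(1/2)$ portfolio of Cover & Ordentlich (1996). Their Theorems 6 and 7 show that the resulting UP CS is valid, convex and non-vacuous, and that it contains the empirical mean. Their algorithm has the dimension in the exponent of its running time. They leave open the problem of finding an efficient substitute that remains tight for small samples.

Several tractable alternatives exist. There are explicit balls and ellipsoids (Chugg et al., 2023; Whitehouse et al., 2023), covariance-adaptive constructions (Ramdas & Martinez-Taboada, 2026; Arnold et al., 2026), and regions built from coordinatewise bets (Denoodt et al., 2026). To our knowledge, none is known to stay within a constant factor of the UP CS.

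One can also subtract a worst-case regret bound from the best log-wealth in hindsight (Agrawal et al., 2021; Orabona & Jun, 2024). This can lose an unbounded factor: on the constant sample $(1/2,1/2)$ it gives width of order $(\log t)/t$, whereas the UP CS has width $O(1/t)$. Finally, Kalai & Vempala (2002) approximate the portfolio with the *uniform* prior in polynomial time. Their method needs log-concavity, which the Dirichlet$(1/2)$ density lacks.

The goal of this paper is to keep the stated properties of the UP CS, reduce its cost to a polynomial, and bound the loss in width on every sample by an absolute constant. Our constructions also replace the factor $(K-1)\log t$ in its squared large-sample radius by $2\log\log t$. Iterated-logarithm rates are known for other sequences. The new point is the dimension-free comparison, which holds together with this rate, convexity and polynomial running time.

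Section 2 sets up the framework. Sections 3 and 4 present the randomized and deterministic constructions, and Section 5 concludes. The proofs are in Appendix A.

## 2 Gambling Framework

### 2.1 Preliminaries

Let $\Delta\subset\mathbb R^K$, $K\ge2$, be the probability simplex. We observe a $\Delta$-valued process with $\mathsf E[Y_t\mid Y_1,\dots,Y_{t-1}]=\mu$. Fix $\delta\in(0,1/2]$. Sets $\mathcal C(y^t)$ form a *CS with level $1-\delta$* if $\mathsf P\{\mu\in\mathcal C(Y^t)\text{ for all }t\}\ge1-\delta$ for every such process. We usually suppress the sample $y^t$.

Write $\hat\mu$ for the empirical mean, and let
$$\mathcal M=\{m\in\Delta: m_j>0\text{ whenever }\hat\mu_j>0\}.$$
This convex set contains $\hat\mu$, and it contains $\mu$ almost surely. For $m\in\mathcal M$ and an integer $k\ge0$, let $X_k(m)$ be the $t\times K$ matrix of odds with entries
$$1-2^{-k}+2^{-k}\,y_{ij}/m_j,\qquad 0/0:=0.$$
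It describes a gambler who stakes only a fraction $2^{-k}$ of the current wealth.

For a matrix $X$ with nonnegative, nonzero rows $x_i$, define
$$L(b;X)=\prod_{i=1}^t b\cdot x_i,\qquad A_a(X)=\mathsf E_a L(B;X),$$
where $\mathsf E_a$ averages over $B\sim\mathrm{Dir}(a,\dots,a)$. We abbreviate $L(b;X_0(m))$ to $L(b;m)$. Every column of $X_k(\hat\mu)$ has average at most one, so the AM–GM inequality gives
$$L(b;X_k(\hat\mu))\le1\qquad(b\in\Delta).\tag{1}$$

A wealth function $\mathsf W$ defines the sets
$$\mathcal C(\delta)=\{m\in\mathcal M:\mathsf W(m)<1/\delta\}.$$
Each process $A_a(X_k(\mu))$ is a nonnegative supermartingale starting at one. By Ville's inequality, $\mathcal C(\delta)$ is a CS with level $1-\delta$ whenever $\mathsf W(\mu)$ is at most a fixed convex combination of these processes.

### 2.2 Universal-Portfolio CS as a Benchmark

The UP CS $\mathcal C^{\mathsf{UP}}(\delta)$ is defined by $\mathsf W^{\mathsf{UP}}(m)=A_{1/2}(X_0(m))$. One might hope for a better CS that is contained in it on every sample. The next statement, in the spirit of the admissibility results of Ramdas et al. (2020), shows that such a CS gains nothing in the interior of the simplex.

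**Proposition 1.** *Suppose a CS $\mathcal C$ with level $1-\delta$ satisfies $\mathcal C(y^t)\subseteq\mathcal C^{\mathsf{UP}}(y^t;\delta)$ for all $t$ and $y^t$. Then $\mathcal C(y^t)$ contains every point of $\bigcap_{s\le t}\mathcal C^{\mathsf{UP}}(y^s;\delta)$ with positive coordinates.*

We therefore compare sets after dilation about the empirical mean:
$$\rho*\mathcal C=\{\hat\mu+\rho(m-\hat\mu):m\in\mathcal C\}.$$
If $\mathcal C'\subseteq\rho*\mathcal C$, then the interval that $\mathcal C'$ gives for any linear functional of $\mu$ is at most $\rho$ times as long as the one given by $\mathcal C$.

Call a sequence of observations *nondegenerate* if two conditions hold. First, $\hat\mu$ converges to a vector with positive coordinates. Second, the empirical covariance converges to a matrix $\Sigma$ that is positive definite on $H=\{v:\sum_jv_j=0\}$. For such a sequence, put
$$\mathcal E_t(R)=\{\hat\mu-v: v\in H,\ v^\top\Sigma^{-1}v\le R/t\},$$
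with the inverse taken on $H$.

## 3 Multiscale CS

Let
$$w_k=\frac1{\log_2(2k+2)}-\frac1{\log_2(2k+4)},\qquad k\ge0.$$
These weights sum to one, and $w_0=1/2$. The multiscale CS $\mathcal C^{\mathsf{MS}}(\delta)$ is defined by
$$\mathsf W^{\mathsf{MS}}(m)=\sum_{k\ge0}w_kA_1(X_k(m)).$$
Each term is the uniform-prior portfolio of Cover (1991). Mixing over small stakes goes back to Robbins (1970). For scalar portfolios, see Orabona & Jun (2024) and Agrawal & Ramdas (2026).

**Theorem 2 (MS CS).** *Let $K\ge2$ and $\delta\in(0,1/2]$.*

*(a) (Validity and convexity) $\mathcal C^{\mathsf{MS}}(\delta)$ is a CS with level $1-\delta$. Each set is convex and contains $\hat\mu$.*

*(b) (Non-vacuity) The set is bounded away from $\{m_j=0\}$ once some $y_{ij}>0$.*

*(c) (Comparison on every sample) For all $t$ and $y^t$,*
$$\mathcal C^{\mathsf{MS}}(\delta)\subseteq2*\mathcal C^{\mathsf{UP}}\big(\sqrt{\delta/2}\big)\subseteq2*\mathcal C^{\mathsf{UP}}(\delta).$$

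*(d) (Computation) For rational $y^t$ and $m$, a randomized algorithm computes $\mathsf W^{\mathsf{MS}}(m)$ to relative error $\varepsilon$ with probability at least $1-\gamma$. Its running time is polynomial in the input length, $1/\varepsilon$ and $\log(1/\gamma)$.*

*(e) (Large-sample behavior) For a nondegenerate sequence, any $\varepsilon\in(0,1)$ and all large $t$,*
$$\mathcal C^{\mathsf{MS}}(\delta)\subseteq\mathcal E_t\big((2+\varepsilon)\log\log t\big),\qquad \mathcal E_t\big((K-1-\varepsilon)\log t\big)\subseteq\mathcal C^{\mathsf{UP}}(\delta).$$

By (e), the dilation factor 2 can eventually be replaced by
$$\sqrt{\frac{(2+o(1))\log\log t}{(K-1)\log t}},$$
which tends to zero. The constant 2 in (e) is optimal. For i.i.d. data, the law of the iterated logarithm puts $\mu$ outside $\mathcal E_t(c\log\log t)$ infinitely often for every $c<2$.

To account for simulation error, reject $m$ only when the estimate exceeds $(1+\varepsilon)/\delta$. With failure probability $\gamma_t$ in round $t$, coverage drops by at most $\sum_t\gamma_t$.

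## 4 Log-Determinant CS

### 4.1 A Dimension-Free Laplace Approximation

To remove the randomization, we replace integration over bets by maximization with a determinant correction. An error factor $e^{O(K)}$ would be too large for this purpose, since it swamps the threshold $1/\delta$ in high dimension. The following bounds have no such factor.

Let $\psi(z)=z-1-\log z$. Let $U\in\mathbb R^K$ have independent gamma coordinates with shape and rate 12. For a matrix $P$ whose rows $p_1,\dots,p_t$ are probability vectors, define
$$Z_n(P,v)=\mathsf E\exp\Big(-n\sum_i\psi(p_i\cdot U)-v\cdot(U-\mathbf 1)\Big).$$

**Theorem 3.** *For all $K$, $t$, $P$, $n\ge1$ and $v\in\mathbb R^K$,*

*(a) $Z_n(P,v)\ge\det(I+nP^\top P)^{-1/2}$;*

*(b) $Z_n(P,0)\le\det\big(I+\tfrac{11}{144}(n-\tfrac16)P^\top P\big)^{-1/2}$.*

The closest estimate we know is the volume formula of Barvinok & Rudelson (2021). It also rests on log-concavity and the Brascamp–Lieb inequality, and its error is exponential in the number of constraints.

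### 4.2 The Deterministic CS

For a strictly positive $b\in\Delta$, let $P=P(b,X)$ have entries $p_{ij}=b_jx_{ij}/(b\cdot x_i)$. Define
$$F(X)=\sqrt{1+\frac t{12K}}\ \max_b\ \frac{L(b;X)\prod_j(Kb_j)^{12}}{\sqrt{\det(I+P^\top P)}},\tag{2}$$
and let $\mathcal C^{\mathsf{LD}}(\delta)$ be given by
$$\mathsf W^{\mathsf{LD}}(m)=\sum_{k\ge0}w_kF(X_k(m)).$$

The objective in (2) combines a logarithmic barrier with the volumetric barrier of Vaidya (1996). Jézéquel et al. (2022) introduced this combination to portfolio selection and proved a worst-case regret bound for it. Here we need a comparison on each individual sample, as well as convexity in $m$.

**Theorem 4 (LD CS).** *Let $K\ge2$ and $\delta\in(0,1/2]$. Parts (a), (b) and (e) of Theorem 2 hold for $\mathcal C^{\mathsf{LD}}$. In place of (c) and (d), the following hold.*

*(c′) For all $t$ and $y^t$,*
$$\mathcal C^{\mathsf{LD}}(\delta)\subseteq27*\mathcal C^{\mathsf{UP}}\big((\delta/12)^{1/27}\big)\subseteq27*\mathcal C^{\mathsf{UP}}(\delta).$$

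*(d′) For rational input, $\log\mathsf W^{\mathsf{LD}}(m)$ can be computed to additive error $\varepsilon$ in deterministic time polynomial in the input length and $\log(1/\varepsilon)$. So can the endpoints of the interval $\{c\cdot m:m\in\mathcal C^{\mathsf{LD}}(\delta)\}$, for any rational vector $c$.*

### 4.3 Reduction for Bounded Vectors

Ryu & Wornell (2024) embed $[0,1]^{K-1}$ in $\Delta$ by an injective affine map. Taking preimages under this map preserves coverage, convexity and dilations about the empirical mean. Both constructions therefore apply to bounded vectors, with the same factors 2 and 27.

## 5 Concluding Remarks

The width of the UP CS can be matched up to an absolute constant, on every sample and in every dimension, in polynomial time. The new sets need not lie inside the UP CS at small sample sizes, and Proposition 1 explains why some such trade-off is necessary. We do not claim that 2 or 27 is the best possible factor. Our results are theoretical, and both algorithms store the sample. Lowering the deterministic constant and the memory requirement are natural next steps.

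## A Deferred Proofs

We write Stirling's formula as $\Gamma(x)=\sqrt{2\pi}\,x^{x-1/2}e^{-x+r(x)}$. The remainder $r$ is decreasing, and $0<r(x)<1/(12x)$. We also use the bound $\|v\|_2^2\le\frac12\|v\|_1^2$ for $v\in H$.

### A.1 Proof of Proposition 1

Suppose such a point $m$ is missing from $\mathcal C(y^t)$. We construct a process with conditional mean $m$ for which $\mathcal C$ fails with probability above $\delta$. Write $W_s$ for its UP wealth at $m$.

While $s\le t$ and the past equals $y^{s-1}$, set $Y_s=y_s$ with probability $\eta/(1+\eta)$, and $Y_s=m-\eta(y_s-m)$ otherwise. For small $\eta>0$, both outcomes lie in $\Delta$ and keep $W_s<1/\delta$.

In all later rounds, set $Y_s=m+\theta_s(V_s-m)$, where the $V_s$ are i.i.d. one-hot vectors with mean $m$. Here $\theta_s\in[0,1]$ is the largest value for which no outcome takes the wealth above $1/\delta$. Once the wealth equals $1/\delta$, set $\theta_s=0$.

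A round with $\theta_s<1$ ends at wealth $1/\delta$ with conditional probability at least $\min_jm_j$. So almost surely either the wealth reaches $1/\delta$, or $\theta_s=1$ eventually.

For each fixed $T$, the wealth obtained by appending $V_{T+1},V_{T+2},\dots$ to $Y^T$ is $W_T$ times a likelihood ratio. This ratio compares a nonatomic mixture of i.i.d. categorical laws with the law of mean $m$. The two are mutually singular by the law of large numbers, so the ratio tends to zero almost surely.

Thus the bounded martingale $W_s$ has its limit in $\{0,1/\delta\}$, and it reaches $1/\delta$ with probability exactly $\delta$. Given $Y^t=y^t$, an event of positive probability, it avoids $1/\delta$ with probability $1-\delta W_t>0$. The CS $\mathcal C$ fails both when the wealth reaches $1/\delta$ and when $Y^t=y^t$. Its error probability therefore exceeds $\delta$. ∎

### A.2 Proof of Theorem 2

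**(a)** Validity was shown in Section 2.1, and (1) gives $\mathsf W^{\mathsf{MS}}(\hat\mu)\le1$. Each entry of $X_k(m)$ is either log-convex in $m$ or identically zero. Sums, products and mixtures preserve log-convexity, so the set is convex.

**(c)** Let $m\in\mathcal C^{\mathsf{MS}}(\delta)$ and $m^\circ=(m+\hat\mu)/2$. Log-convexity and (1) give
$$L(b;m^\circ)^2\le L(b;m)L(b;\hat\mu)\le L(b;m).$$
The function $L(\cdot\,;m^\circ)$ is log-concave, so Lemma 5 below, with $n=2$, yields
$$\mathsf W^{\mathsf{UP}}(m^\circ)^2\le\mathsf E_1L(B;m^\circ)^2\le A_1(X_0(m))<2/\delta.$$
This is the first inclusion. The second holds because $\sqrt{\delta/2}\ge\delta$.

**(d)** Parametrize $\Delta$ by its first $K-1$ coordinates. Then
$$A_1(X)=(K-1)!\ \mathrm{vol}\{(b,u):b\in\Delta,\ 0\le u_i\le b\cdot x_i\text{ for all }i\}.$$
This is an explicit rational polytope of dimension $K-1+t$. Dyer et al. (1991) approximate the volume of such a polytope within the stated resources.

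It remains to truncate the series. Take the least $k_0\ge0$ with
$$2^{-k_0}\max\Big(1,\max_{i,j}y_{ij}/m_j\Big)\le\varepsilon/t.$$
For $k\ge k_0$, all entries of $X_k(m)$ lie in $[1-\varepsilon/t,1+\varepsilon/t]$. The function $A_1$ is nondecreasing in each entry and homogeneous of degree one in each row. So $A_1(X_k(m))$ is within a factor $1\pm O(\varepsilon)$ of its value at the all-ones matrix. These terms have total weight $1/\log_2(2k_0+2)$, and only polynomially many terms remain.

**(b), (e)** The $\mathrm{Dir}(12,\dots,12)$ density is bounded, so $A_{12}\le c_KA_1$ for some $c_K\ge1$. Section A.4 shows that $F\le A_{12}$. Hence $\mathcal C^{\mathsf{MS}}(\delta)\subseteq\mathcal C^{\mathsf{LD}}(\delta/c_K)$, and both parts follow from their counterparts proved there. ∎

**Lemma 5.** *If $f$ is positive, bounded and log-concave on the open simplex, then $\mathsf E_{n/2}f^n\ge(\mathsf E_{1/2}f)^n$ for every integer $n\ge1$.*

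Perrault (2024) proved a related superadditivity property for exponentials of linear functionals.

*Proof.* Take $n$ independent vectors with i.i.d. $\mathrm{Gamma}(1/2)$ coordinates. Write them as $T_lB_l$, with $T_l>0$ and $B_l\in\Delta$. The $B_l$ are i.i.d. Dirichlet$(1/2)$ and are independent of the weights $\beta_l=T_l/\sum_{l'}T_{l'}$. The vector $B=\sum_l\beta_lB_l$ is Dirichlet$(n/2)$.

Log-concavity gives $f(B)^n\ge\prod_lf(B_l)^{n\beta_l}$. The function $\kappa(s)=\log\mathsf E_{1/2}f^s$ is convex, so
$$\mathsf E[f(B)^n\mid\beta]\ge\exp\sum_l\kappa(n\beta_l)\ge e^{n\kappa(1)}.\qquad∎$$

### A.3 Proof of Theorem 3

**(a)** We may assume that $12\cdot\mathbf 1+v+n\sum_ip_i$ has positive coordinates, since otherwise $Z_n(P,v)=\infty$. The function $d(z,z')=z'\psi(z/z')$ is jointly convex. For positive vectors $u,u'$, put
$$c(u,u')=n\sum_id(p_i\cdot u,p_i\cdot u')+v\cdot(u-u'),\qquad G(u')=\log\mathsf Ee^{-c(U,u')}.$$
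Then $G$ is finite, and $G(\mathbf 1)=\log Z_n(P,v)$. The density of $U$ is log-concave, and marginals of log-concave functions are log-concave (Prékopa, 1973). Hence $G$ is concave.

Let $(U,U')$ be any coupling of two copies of $U$. Apply Jensen's inequality, and then the Gibbs variational inequality to the law of $U$ given $U'$. This gives
$$\log Z_n(P,v)\ge\mathsf EG(U')\ge-\mathsf Ec(U,U')-\mathsf I(U;U'),\tag{3}$$
where $\mathsf I$ denotes mutual information.

We choose the coupling as follows. Put $\tau=12n/e$, and let $O$ be $\sqrt\tau PU'$ plus an independent standard Gaussian vector. Given $O$, let $U$ be an independent copy of $U'$. Write $Q=nP^\top P/e$. Since $U'$ has covariance $I/12$, data processing and the Gaussian maximum-entropy bound give
$$\mathsf I(U;U')\le\mathsf I(O;U')\le\tfrac12\log\det(I+Q).\tag{4}$$

Let $\hat z(O)$ be the best affine estimator of $PU'$ from $O$ in mean square. Set $\xi=PU-\hat z(O)$ and $\xi'=PU'-\hat z(O)$. These vectors have the same law, and the least-squares error formula gives
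$$\sum_i\mathsf E\xi_i^2=\tau^{-1}\operatorname{tr}\big(Q(I+Q)^{-1}\big).$$
Each $\xi_i'$ is a centered linear combination of independent variables with excess kurtosis at most $1/2$. Hence $\mathsf E\xi_i^4\le3.5(\mathsf E\xi_i^2)^2$.

Fix $i$, and write $z=p_i\cdot U$ and $z'=p_i\cdot U'$. By convexity, $\mathsf Ez^{-2}\le\mathsf EU_1^{-2}=144/110$. Exchangeability and the inequality between the logarithmic and geometric means give
$$\mathsf Ed(z,z')=\tfrac12\mathsf E\Big[(z-z')\log\frac z{z'}\Big]\le\tfrac12\mathsf E\frac{(\xi_i-\xi_i')^2}{\sqrt{zz'}}\le\mathsf E\frac{\xi_i^2}{\sqrt{zz'}}.$$
The last step uses conditional independence, which makes the cross term nonnegative:
$$\mathsf E\frac{\xi_i\xi_i'}{\sqrt{zz'}}=\mathsf E\Big[\big(\mathsf E[\xi_i/\sqrt z\mid O]\big)^2\Big]\ge0.$$
Two applications of Cauchy–Schwarz now yield
$$\mathsf Ed(z,z')\le\sqrt{3.5\cdot144/110}\ \mathsf E\xi_i^2\le2.2\,\mathsf E\xi_i^2.$$

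The linear term of $c$ has mean zero, and $2.2n/\tau<1/2$. So $\mathsf Ec\le\frac12\operatorname{tr}(Q(I+Q)^{-1})$. Combining this with (3) and (4), and summing over the eigenvalues $q$ of $Q$, we get
$$-\log Z_n(P,v)\le\tfrac12\sum_q\Big(\log(1+q)+\frac q{1+q}\Big)\le\tfrac12\sum_q\log(1+eq).$$
The last step uses $e^x\le1+(e-1)x$ on $[0,1]$. Since $eQ=nP^\top P$, this proves (a).

**(b)** We use the geometric Brascamp–Lieb inequality (Ball, 1989). It states that if unit vectors $\theta_l$ and numbers $c_l>0$ satisfy $\sum_lc_l\theta_l\theta_l^\top=I$, then
$$\int\prod_lf_l(\theta_l\cdot w)^{c_l}\,dw\le\prod_l\Big(\int f_l\Big)^{c_l}$$
for all nonnegative integrable $f_l$.

Let $q_l$ run over the rows $p_i$, with weight $\omega_l=n$, and over the coordinate vectors, with weight $\omega_l=\omega:=144/11$. Put
$$M=\omega I+nP^\top P,\qquad c_l=\omega_lq_l^\top M^{-1}q_l.$$
Then $0<c_l\le1$ and $\sum_lc_l=K$. Taking $\theta_l=\sqrt{\omega_l/c_l}\,M^{-1/2}q_l$ and changing variables gives
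$$\int\prod_lh_l(q_l\cdot u)\,du\le(\det M)^{-1/2}\prod_l\Big(\sqrt{\omega_l/c_l}\int h_l^{1/c_l}\Big)^{c_l}.\tag{5}$$

We take functions $h_l$ supported on $(0,\infty)$ and use the identity $\int_0^\infty e^{-\nu\psi}=\sqrt{2\pi/\nu}\,e^{r(\nu)}$.

For a row of $P$, take $h_l=e^{-n\psi}$. Its factor in (5) is
$$(2\pi)^{c_l/2}e^{c_lr(n/c_l)}\le(2\pi)^{c_l/2}e^{c_l/(12n)}.$$

For a coordinate vector, take the density of $U_1$, which is $h_l(u)=\sqrt{\omega/2\pi}\,e^{-r(11)-11\psi(12u/11)}$. Its factor is
$$\sqrt\omega\,(2\pi)^{(c_l-1)/2}e^{c_lr(11/c_l)-r(11)}\le\sqrt\omega\,(2\pi)^{(c_l-1)/2}.$$

The left side of (5) is now $Z_n(P,0)$, and the powers of $2\pi$ on the right cancel. Let $\sigma=n/\omega$, and let $\lambda$ run over the eigenvalues of $P^\top P$. The $c_l$ belonging to rows of $P$ sum to $\sum_\lambda\sigma\lambda/(1+\sigma\lambda)$. Therefore
$$-\log Z_n(P,0)\ge\frac12\sum_\lambda\Big(\log(1+\sigma\lambda)-\frac1{6n}\frac{\sigma\lambda}{1+\sigma\lambda}\Big)\ge\frac12\sum_\lambda\log\Big(1+\Big(1-\frac1{6n}\Big)\sigma\lambda\Big),$$
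by concavity of the logarithm. ∎

### A.4 Proof of Theorem 4

We begin with an identity. Fix $X$, a strictly positive $b\in\Delta$ and $n\ge1$. Put $P=P(b,X)$, $N=12K+nt$ and $v=Nb-12\cdot\mathbf 1-n\sum_ip_i$. Then
$$\mathsf E_{12}L(B;X)^n=L(b;X)^n\prod_j(Kb_j)^{12}\,\sqrt{\frac N{12K}}\;e^{r(12K)-r(N)}\,Z_n(P,v).\tag{6}$$
To see this, let $g$ have i.i.d. gamma coordinates with shape 12 and rate 1. By homogeneity, $\mathsf EL(g;X)^n$ is the left side of (6) times $\Gamma(N)/\Gamma(12K)$. Substituting $g_j=Nb_ju_j$ in the integral shows that it also equals
$$N^N(12K)^{-12K}e^{-nt}\,L(b;X)^n\prod_j(Kb_j)^{12}\,Z_n(P,v).$$
Stirling's formula now gives (6).

**Validity.** Take $n=1$ in (6), apply Theorem 3(a), and maximize over $b$. This gives $F\le A_{12}$. Validity follows from Section 2.1, and $\hat\mu\in\mathcal C^{\mathsf{LD}}(\delta)$ follows from (1).

**Convexity.** We use the representation
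$$\log\det(I+P^\top P)=\min_{0\prec S\preceq I}\Big\{\operatorname{tr}S-\log\det S-K+\sum_ip_i^\top Sp_i\Big\},$$
whose minimizer is $(I+P^\top P)^{-1}$. It shows that $\log F(X)$ is a supremum over $(b,S)$ of $\sum_i\chi(\varphi_i)$ plus terms free of $X$. Here $\varphi_{ij}=\log(b_jx_{ij})$ on the support of row $i$, and
$$\chi(\varphi)=\log\sum_je^{\varphi_j}-\tfrac12p^\top Sp,\qquad p_j=\frac{e^{\varphi_j}}{\sum_{j'}e^{\varphi_{j'}}}.$$
Each $\varphi_{ij}$ is convex in $m$ when $X=X_k(m)$. It therefore suffices to show that $\chi$ is nondecreasing and convex.

For every probability vector $q$, completing the square gives
$$p^\top S(q-p)\le\tfrac14q^\top Sq\le\tfrac14.$$
Hence $\partial_j\chi=p_j\big(1-p^\top S(e_j-p)\big)\ge0$.

Next, differentiate along a direction $h$. Let $\bar h$ and $V$ be the mean and variance of $h$ under $p$. Then $p_j'=p_j(h_j-\bar h)$, so $\|p'\|_2^2\le\frac12\|p'\|_1^2\le V/2$. Also $p_j''=p_j((h_j-\bar h)^2-V)$, so $p''=V(q-p)$ for a probability vector $q$. Thus
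$$\chi''=V-p'^\top Sp'-p^\top Sp''\ge V-V/2-V/4\ge0.$$
So each $F(X_k(m))$ is log-convex in $m$, and $\mathcal C^{\mathsf{LD}}(\delta)$ is convex. The argument also shows that $F$ is nondecreasing in the positive entries of $X$.

**Non-vacuity.** We always have $\log\det(I+P^\top P)\le\operatorname{tr}P^\top P\le t$. Taking $b$ uniform in (2) gives $F(X_0(m))\ge e^{-t/2}K^{-t}y_{ij}/m_j$ for all $i,j$. This proves (b).

**Comparison.** Let $n=27$, $m\in\mathcal M$ and $m^\circ=\hat\mu+(m-\hat\mu)/n$. Let $b$ maximize $L(b;m^\circ)^n\prod_jb_j^{12}$ over $\Delta$. Write $P^\circ=P(b,X_0(m^\circ))$ and $P=P(b,X_0(m))$.

The Lagrange condition for $b$ says that $v=0$ in (6). Since $\frac{11}{144}(27-\frac16)>2$, Theorem 3(b) gives
$$\mathsf E_{12}L(B;m^\circ)^n\le6\sqrt{1+\frac t{12K}}\ \frac{L(b;m^\circ)^n\prod_j(Kb_j)^{12}}{\sqrt{\det(I+2P^{\circ\top}P^\circ)}}.\tag{7}$$
Here we used $\sqrt{27}\,e^{r(12K)}<6$.

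We now move from $m^\circ$ to $m$. For any $m'\in\mathcal M$, let $p_i(m')$ be row $i$ of $P(b,X_0(m'))$. With $D$ the Kullback–Leibler divergence,
$$\log\big(b\cdot(y_i/m')\big)=\sum_{j:\,y_{ij}>0}p^\circ_{ij}\log\frac{b_jy_{ij}}{m'_jp^\circ_{ij}}+D\big(p_i^\circ\,\|\,p_i(m')\big).$$
The first term on the right is convex in $m'$. The second is nonnegative and vanishes at $m^\circ$.

Combine this identity at $m$, $\hat\mu$ and $m^\circ$ with coefficients $1$, $n-1$ and $-n$, and sum over $i$. By (1) and Pinsker's inequality,
$$\log L(b;m)-n\log L(b;m^\circ)\ge\sum_iD(p_i^\circ\|p_i)\ge\|P-P^\circ\|_{\mathrm F}^2.\tag{8}$$

This surplus pays for the change in the determinant. Indeed,
$$P^\top P\preceq2P^{\circ\top}P^\circ+2(P-P^\circ)^\top(P-P^\circ),$$
so monotonicity and concavity of $\log\det$ give
$$\tfrac12\log\det(I+P^\top P)\le\tfrac12\log\det(I+2P^{\circ\top}P^\circ)+\|P-P^\circ\|_{\mathrm F}^2.\tag{9}$$

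Use this $b$ in (2). By (7)–(9), Jensen's inequality and Lemma 5 with exponent 24,
$$6F(X_0(m))\ge\mathsf E_{12}L(B;m^\circ)^{27}\ge\big(\mathsf E_{12}L(B;m^\circ)^{24}\big)^{27/24}\ge\mathsf W^{\mathsf{UP}}(m^\circ)^{27}.$$
If $m\in\mathcal C^{\mathsf{LD}}(\delta)$, the left side is below $12/\delta\le\delta^{-27}$. This proves (c′).

**Computation.** Up to a constant, the logarithm of the objective in (2) is
$$\sum_i\log(b\cdot x_i)+11\sum_j\log b_j-\frac12\log\det\Big(\operatorname{diag}(b)^{-2}+\sum_i\frac{x_ix_i^\top}{(b\cdot x_i)^2}\Big).$$
By Cauchy–Binet, the determinant is a nonnegative combination of products of inverse squares of positive linear forms in $b$. It is therefore log-convex, and the displayed function is concave.

The function $F$ is homogeneous of degree one in each row, so we may scale the rows to sum to one. The ratio in (2) is then at least $K^{-t}e^{-t/2}$ at the uniform vector, and at most $K^{12K}\min_jb_j^{12}$ everywhere. We may thus restrict to $b_j\ge2^{-\mathrm{poly}(K,t)}$, where the gradient of the log-objective is bounded by $2^{\mathrm{poly}(K,t)}$. The ellipsoid method then computes $\log F$ in the stated time (Grötschel et al., 1988). The series is truncated as in Section A.2, using monotonicity and homogeneity.

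For the endpoints, we use the following result (Grötschel et al., 1988, Section 4.3). A weak membership oracle for a convex body with known inner and outer balls permits weak linear optimization in polynomial time.

Our set lies in $\Delta$. It contains $(1-\eta)\hat\mu+\eta\Delta$ for $\eta=1/(3t)$, because there $F\le A_{12}\le(1-\eta)^{-t}<2$ at every scale, by (1). This supplies the two balls. Moreover, $\log\mathsf W^{\mathsf{LD}}$ is convex and nonpositive at $\hat\mu$. So any $m$ with $\log\mathsf W^{\mathsf{LD}}(m)\le\log(1/\delta)+\varepsilon$ is within distance $O(\varepsilon)$ of the set. Approximate evaluation therefore supplies the oracle, which proves (d′).

**Large-sample behavior.** Constants below may depend on $K$ and on the limiting mean and covariance. Let $m=\hat\mu-v$. For $\lambda\in H$, put
$$b(\lambda)=m+(\operatorname{diag}(m)-mm^\top)\lambda.$$
For $m$ near the limiting mean, this maps $H$ bijectively onto the affine hull of $\Delta$, with bounded distortion. It satisfies $b(\lambda)\cdot(y/m)=1+\lambda\cdot(y-m)$. Taylor expansion gives, uniformly over $\|\lambda\|,\|v\|\le t^{-1/3}$,
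$$\ell(\lambda):=\log L(b(\lambda);m)=t\,\lambda\cdot v-(1+o(1))\tfrac t2\lambda^\top\Sigma\lambda.\tag{10}$$

First let $m$ lie on the boundary of $\mathcal E_t((2+\varepsilon)\log\log t)$, and take $\lambda=\Sigma^{-1}v$. Then $\ell(\lambda)=(1+\varepsilon/2+o(1))\log\log t$.

Choose $s=2^{-k}$ within a factor two of $C\sqrt{(\log\log t)/t}$. For a large constant $C$, the vector $b=m+(b(\lambda)-m)/s$ lies in $\Delta$ and has coordinates bounded away from zero. It satisfies $L(b;X_k(m))=e^{\ell(\lambda)}$.

Every row of $P(b,X_k(m))$ is $b+O(s)$. Hence $P^\top P\preceq2t\,bb^\top+O(ts^2)I$, and
$$\det(I+P^\top P)=O\big(t(\log\log t)^K\big).$$
Since $w_k=(\log t)^{-1-o(1)}$, definition (2) gives
$$\mathsf W^{\mathsf{LD}}(m)\ge(\log t)^{\varepsilon/2-o(1)}$$
uniformly on this boundary. The confidence set is convex and contains $\hat\mu$, so it eventually lies inside the ellipsoid.

Now let $m\in\mathcal E_t((K-1-\varepsilon)\log t)$. On $\|\lambda\|\le t^{-1/3}$, the Dirichlet$(1/2)$ density at $b(\lambda)$ is bounded. By (10) and a Gaussian integral, this region contributes at most
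$$O\big(t^{-(K-1)/2}\big)\exp\big((1+o(1))\tfrac t2v^\top\Sigma^{-1}v\big)\le t^{-\varepsilon/2+o(1)}$$
to $\mathsf W^{\mathsf{UP}}(m)$.

On $\|\lambda\|=t^{-1/3}$, (10) gives $\ell(\lambda)\le-ct^{1/3}$ for some $c>0$. Since $\ell$ is concave and $\ell(0)=0$, the same bound holds for all feasible $\lambda$ farther out. Hence $\mathsf W^{\mathsf{UP}}\to0$ uniformly on this ellipsoid, which proves (e). ∎
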